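\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bg}{\bm{\gamma}}
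\newcommand{\bo}{\bm{\omega}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The running time of learning smooth compositional functions\\ on sets with low intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much computation is needed to learn a composition whose $i$-th level consists of $s_i$-H\"older functions, $s_i\ge1$, acting on sets of dimension $d_i$. The sample size is known to be governed by $\alpha=\max_i d_i/s_i$. We show that the running time is governed by a second exponent, $\tau=\max_{i<j}d_i/(s_is_j)$. For every fixed ambient dimension and arbitrary design, we construct a regression estimator that has error $\eps$ and runs in time $\exp(\eps^{-\tau})$, up to logarithmic factors in the error and in the exponent. It uses the minimax number $\eps^{-2-\alpha}$ of observations under an explicit condition that holds whenever $\alpha\ge2$, and never more than order $\eps^{-2-\alpha-1/8}$. The key ingredient is an expansion showing that the model becomes bilinear once the inner levels are known coarsely.
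The exponent $\tau$ cannot be lowered uniformly in the ambient dimension. We prove this unconditionally for approximation by families of linear spaces of polynomial dimension and for statistical query algorithms with polynomial tolerance. For arbitrary algorithms with polynomial sample size, we prove it assuming that local pseudorandom generators with nearly exponential security exist. Under this assumption and the condition on $\alpha$, the best dimension-free exponent of the squared error from $n$ observations in time $\exp(n^\beta)$ is exactly $\min\{2/(2+\alpha),\,2\beta/\tau\}$.
\end{abstract}

\section{Introduction}

A common explanation for the performance of deep networks in high dimensions is that the functions to be learned are assembled from simple parts. Statistical theory has made this precise in two ways. The parts may each depend on few variables \citep{schmidt2020,kohler2021}, or the data may occupy a set of small Minkowski dimension \citep{nakada2020}. Motivated by measurements on trained networks \citep{ansuini2019}, \citet{nagler2026} merged the two by letting every component of a composition act on its own low-dimensional set. If the components at level $i$ have smoothness $s_i$ and domains of dimension $d_i$, their least squares estimator has squared error $n^{-2/(2+\alpha)}$ up to logarithms, where $\alpha=\max_i d_i/s_i$. The ambient dimension $D$ does not enter the exponent.

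These guarantees concern a global minimizer of a non-convex criterion and do not say how to find it. Searching through the network class at accuracy $\eps$ means trying about $\exp(\eps^{-\alpha})$ candidates. \citet{baraud2014} discretize only the inner functions and fit the outer one in a linear space, but they still need the inner functions to the full accuracy $\eps$, however smooth the outer function is. Efficient algorithms are available for special inner maps, such as the projection onto a manifold \citep{wu2026}, and for structured targets with Gaussian inputs \citep{tabanelli2026}. In the other direction, learning neural networks is hard under cryptographic assumptions when the input dimension grows \citep{daniely2021}. None of these results tells us how much of the search is necessary for H\"older compositions in a fixed dimension.

We show that the answer is given by the exponent
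\[
\tau=\max_{i<j}\frac{d_i}{s_is_j}.
\]
The reason is that a level followed only by $s$-smooth levels has to be located merely to accuracy $\eps^{1/s}$. Its finer details still matter, but they enter the target through a Taylor polynomial and can be fitted by convex optimization. The contributions of the paper are the following.

\begin{itemize}
\item \textbf{Approximation by few linear spaces.} Up to logarithmic factors, the compositional class is approximated to accuracy $\eps$ by $\exp(\eps^{-\tau})$ linear spaces of dimension $\eps^{-2\alpha}$ (Theorem~\ref{thm:library}). The exponent $\tau$ cannot be lowered uniformly in $D$, even if the spaces may have dimension $\eps^{-K}$ for an arbitrary fixed $K$ (Proposition~\ref{prop:library-lower}).

\item \textbf{A bilinear expansion for deep compositions.} Given a coarse sketch of its inner levels, a composition of any depth is a short sum of products of two unknown tables, each with at most $O(\eps^{-\alpha})$ relevant entries (Proposition~\ref{prop:bilinear}).

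\item \textbf{Optimal or nearly optimal rates with less search.} We obtain an estimator with running time $\exp(O(\eps^{-\tau}\log\eps^{-1}))$ for arbitrary designs on unknown sets (Theorem~\ref{thm:upper}). It is minimax optimal up to logarithms under an explicit condition, which holds for example if $\alpha\ge2$. Otherwise it needs at most an extra factor $\eps^{-1/8}$ in the sample size.

\item \textbf{Matching lower bounds on the running time.} For large enough $D$, statistical query algorithms with tolerance $\eps^K$ need $\exp(\eps^{-\tau+\eta})$ queries, for any fixed $K,\eta>0$. The same bound holds for the running time of every algorithm with $\eps^{-K}$ observations, assuming local pseudorandom generators with nearly exponential security (Theorem~\ref{thm:lower}). Under this assumption and the condition just mentioned, this determines the best dimension-free rate for every time budget $\exp(n^\beta)$ (Corollary~\ref{cor:law}). The lower bounds also hold for the classical coordinate-sparse model with uniform design and sufficiently many levels.
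\end{itemize}

\section{Preliminaries}

We first fix the notions of smoothness and dimension.

\begin{definition}[H\"older class]
Let $U$ be a cube, $s\ge1$ and $q=\lceil s\rceil-1$. The class $\Hcal_s(U,C)$ consists of all $q$ times differentiable $g\colon U\to\R$ such that $\|\partial^{\bg}g\|_\infty\le C$ for $|\bg|\le q$ and
\[
|\partial^{\bg}g(\bz)-\partial^{\bg}g(\bz')|\le C\|\bz-\bz'\|_\infty^{s-q}\qquad\text{for }|\bg|=q,\ \bz,\bz'\in U.
\]
\end{definition}

\begin{definition}[Covering number]
For a bounded set $A\subset\R^m$, let $\Ncal(\rho,A)$ be the smallest number of closed $\|\cdot\|_\infty$-balls of radius $\rho$ that cover $A$.
\end{definition}

\begin{definition}[Compositional models on sets with low dimension]\label{def:model}
Let $\ell\ge2$, $D\in\N$, $\Pcal=(d_i,s_i)_{i=1}^\ell$ with $d_i\in\N$ and rational $s_i\ge1$, and $C\ge2^{\max_id_i}$. The class $\Gcal(\ell,\Pcal,D)$ consists of all pairs $(f,\Mcal)$ such that $\Mcal\subseteq[-1,1]^D$ is compact and
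\[
f=g_\ell\circ\dots\circ g_1\quad\text{on }\Mcal,
\]
where $g_i=(g_{ij})_j$ has $D$ components for $i<\ell$ and one component for $i=\ell$. We write $G_0=\mathrm{id}$ and $G_i=g_i\circ\dots\circ g_1$, and require $\|G_i\|_\infty\le1$ on $\Mcal$ as well as the following.
\begin{itemize}
\item[(C)] The component $g_{ij}$ depends only on the coordinates in a set $S_{ij}\subseteq\{1,\dots,D\}$.
\item[(S)] It belongs to $\Hcal_{s_i}([-2,2]^{S_{ij}},C)$.
\item[(M)] The set $\Mcal_{ij}=\pi_{S_{ij}}G_{i-1}(\Mcal)$ satisfies $\Ncal(\rho,\Mcal_{ij})\le C\rho^{-d_i}$ for all $\rho\in(0,1]$, where $\pi_S$ is the coordinate projection.
\end{itemize}
\end{definition}

\begin{remark}
This is the model of \citet{nagler2026} with one pair $(d_i,s_i)$ per level. We bound the covering numbers with an explicit constant, so that statements can be uniform over the class. Defining the components on a slightly larger cube is a convenience, since H\"older functions on a cube can be extended at the cost of a constant. The sets $S_{ij}$ may have any size. If $|S_{ij}|\le d_i$, then (M) holds automatically and we recover the coordinate-sparse model of \citet{schmidt2020} with $s_i\ge1$.
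\end{remark}

For $i<\ell$ let $s_i^+=\min_{j>i}s_j$ be the smoothness of the roughest later level. Our results are expressed through
\begin{equation}\label{eq:exponents}
\alpha=\max_{i\le\ell}\frac{d_i}{s_i},\qquad
\tau=\max_{i<\ell}\frac{d_i}{s_is_i^+},\qquad
\chi=\max_{2\le i\le\ell}\frac{\lceil s_i\rceil-1}{s_i}\in[0,1).
\end{equation}
For $\theta\ge1$ we also put $\tau_\theta=\max_{i<\ell}(d_i/s_i)\min\{1,\theta/s_i^+\}$. Thus $\tau=\tau_1\le\tau_\theta\le\alpha$.

The lower bounds are proved in each of two settings.
\begin{itemize}
\item[(G)] \emph{General model.} The number $\ell$ and the parameters $\Pcal$ are arbitrary and fixed. The design $\nu$ may be any probability measure on $\Mcal$. The model is called \emph{large enough} if $D\ge D_0$.
\item[(U)] \emph{Sparse model with uniform design.} All levels have the same parameters $(d,s)$ with $d\ge2$, all $|S_{ij}|\le d$, and $\nu$ is uniform on $\Mcal=[0,1]^D$. Here $\alpha=d/s$ and $\tau=d/s^2$ for every $\ell$. The model is called \emph{large enough} if $D\ge D_0$ and $\ell\ge\ell_0$.
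\end{itemize}
The thresholds $D_0,\ell_0$ may depend on the constants $K,\eta$ in the respective statement, but never on $\eps$ or $n$.

\medskip\noindent\textbf{Notations.} Throughout, $\eps=2^{-h}$ with a sufficiently large integer $h$. The letter $c$ and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\ell,\Pcal,D,C$, the noise level, and $K,\eta,\theta$ where these occur. They may change from line to line. We write $[m]=\{1,\dots,m\}$. An algorithm is a randomized Turing machine that reads binary digits of its real inputs. Its running time includes evaluating the estimator at one point.

\section{Approximation of compositional models by families of linear spaces}

Fitting a function from a given linear space is easy, and choosing the space is not. We therefore begin by asking how many spaces are needed. This is the question measured by the nonlinear Kolmogorov widths of \citet{temlyakov1998}.

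\subsection{Main result}

\begin{theorem}\label{thm:library}
There is a family $\Lcal$ of linear spaces of functions on $[-1,1]^D$ with
\[
\log|\Lcal|\lesssim\eps^{-\tau}\log(\eps^{-1})
\]
and the following property. For every $(f,\Mcal)\in\Gcal(\ell,\Pcal,D)$ there is $V\in\Lcal$ whose restriction to $\Mcal$ has dimension $\lesssim\eps^{-2\alpha}\log^c(\eps^{-1})$ and which satisfies
\[
\inf_{v\in V}\sup_{\bx\in\Mcal}|f(\bx)-v(\bx)|\lesssim\eps\log^c(\eps^{-1}).
\]
\end{theorem}

Table~\ref{tab} compares the result with the known ways of dividing the work between search and linear fitting. The family $\Lcal$ depends neither on $\Mcal$ nor on the hidden sets $\Mcal_{ij}$, and neither exponent depends on $D$. The dimension $d_\ell$ of the last level plays no role in $\tau$. Every other level contributes its statistical exponent $d_i/s_i$ divided by the smoothness of the roughest level after it.

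\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & What is searched over & Log-size of search & Linear dimension\\
\midrule
This work & coarse sketch of inner levels & $\eps^{-\tau}$ & $\eps^{-2\alpha}$\\[0.3em]
\citet{stone1982} & nothing & $0$ & $\eps^{-D/\min_is_i}$\\
\citet{baraud2014}, $\ell=2$ & inner level to accuracy $\eps$ & $\eps^{-d_1/s_1}$ & $\eps^{-d_2/s_2}$\\
\citet{nagler2026} & $\eps$-net of all networks & $\eps^{-\alpha}$ & $0$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\eps$, up to logarithmic factors. The last three rows describe the approximation schemes underlying the cited estimators. In the third row, $d_i$ counts variables.}
\label{tab}
\end{table}

\begin{example}
Let $\Pcal=((2,1),(6,2),(8,4))$. Then $\alpha=3$ is attained at the second level, whereas $\tau=\max\{2/2,\,6/8\}=1$ is attained at the first. The level that needs the most data is not the one that needs the most search.
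\end{example}

\subsection{Optimality}

One might hope to shrink the family further by using larger spaces. No dimension-free polynomial enlargement achieves this.

\begin{proposition}\label{prop:library-lower}
Let $K,\eta>0$, and consider a large enough model in setting \textup{(G)} or \textup{(U)}. For all small $\eps$ there is an admissible design $\nu$ on a set $\Mcal$ with the following property. Suppose $\Lcal$ is a family of subspaces of $L^2(\nu)$ of dimension at most $\eps^{-K}$, and every $f$ with $(f,\Mcal)$ in the model is within $L^2(\nu)$-distance $\eps$ of some $V\in\Lcal$. Then
\[
\log|\Lcal|\ge\eps^{-\tau+\eta}.
\]
\end{proposition}

The last hidden layer of a network spans a linear space. Hence the proposition applies to any architecture with a linear output layer and fewer than $\eps^{-K}$ units in front of it. At least of order $\eps^{-\tau+\eta}$ bits of the hidden weights have to depend on the target. By Theorem~\ref{thm:library}, about $\eps^{-\tau}$ bits suffice for suitable features.

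\subsection{Outline and main tools for the proof of Theorem~\ref{thm:library}}

Consider $f=g_2\circ g_1$. Let $Z$ be a piecewise polynomial with $\|g_1-Z\|_\infty\lesssim\eps^{1/s_2}$ on $\Mcal$. It has about $\eps^{-d_1/(s_1s_2)}$ pieces, so we can try all candidates for $Z$. With $E=g_1-Z$, Taylor's theorem gives
\[
f=\sum_{|\bg|<s_2}\frac{\partial^{\bg}g_2(Z)}{\bg!}\,E^{\bg}+O(\eps).
\]
No unknown function is now evaluated at an unknown point. The unknowns are still multiplied with each other, however, and a full tensor product space would be far too large. We therefore split every factor into dyadic scales and discard the products whose amplitude is below $\eps$, as for sparse grids \citep{bungartz2004}.

\medskip\noindent\textit{Differences to previous proof strategies.} The usual error propagation treats the later levels as Lipschitz maps and so requires every level to accuracy $\eps$. The scale $\eps^{1/(s_1s_2)}$ and the idea of expanding around an approximate inner function appear in the local models of \citet{juditsky2009}. They study sup-norm estimation for two levels with a scalar inner function, and construct estimators for $s_1,s_2\le2$. We need a global expansion for any depth, width and smoothness. The difficulty is that a derivative $\partial^{\bg}g$ may be very rough, so that its fine scales cost almost nothing in amplitude. What saves us is that a derivative of order $|\bg|$ always comes with $|\bg|$ small factors. This leads to the following statement, proved in Appendix~\ref{apx:bilinear}.

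\begin{proposition}\label{prop:bilinear}
Fix $\theta\ge1$. There is a set of \emph{sketches}, which can be listed in time $\exp(O(\eps^{-\tau_\theta}h))$, with the following properties. Each sketch determines $N\lesssim h^c$ numbers $a_t\in[0,1)$, functions $\phi_t\colon[-1,1]^D\to[-1,1]$, and maps $I_t,J_t$ from $[-1,1]^D$ into index sets of size at most $\eps^{-c}$. All of these are computable in time $\eps^{-c}$. For every $(f,\Mcal)\in\Gcal(\ell,\Pcal,D)$ there are a sketch and real tables $u_t,v_t$ with entries $O(1)$ such that
\begin{equation}\label{eq:bilinear}
\sup_{\bx\in\Mcal}\Bigl|f(\bx)-\sum_{t=1}^N\eps^{a_t}\phi_t(\bx)\,u_t(I_t(\bx))\,v_t(J_t(\bx))\Bigr|\lesssim\eps h^c.
\end{equation}
For this sketch and each $t$ there are $\lambda_t,\mu_t,r_t\in[0,1)$ with
\begin{equation}\label{eq:sizes}
|I_t(\Mcal)|\lesssim\eps^{-\alpha\lambda_t},\qquad|J_t(\Mcal)|\lesssim\eps^{-\alpha\mu_t},\qquad a_t\ge\lambda_t+\mu_t(1-r_t),
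\end{equation}
and
\begin{equation}\label{eq:r}
\mu_t=0\qquad\text{or}\qquad1-\chi\le r_t\le\min\{\chi,\lambda_t/\theta\}.
\end{equation}
\end{proposition}

Theorem~\ref{thm:library} follows by taking $\theta=1$ and associating with each sketch the span of the functions $\phi_t\mathbf 1\{I_t=i,J_t=j\}$. For the sketch in \eqref{eq:bilinear}, at most $\sum_t|I_t(\Mcal)||J_t(\Mcal)|\lesssim h^c\eps^{-2\alpha}$ of them are non-zero on $\Mcal$.

\section{Application to nonparametric regression}

We observe independent copies of $(\bX,Y)$, where
\[
Y=f(\bX)+\sigma\xi,\qquad\bX\sim\nu,\qquad\xi\sim N(0,1)\text{ independent of }\bX.
\]
Here $\sigma>0$ is fixed, $(f,\Mcal)\in\Gcal(\ell,\Pcal,D)$, and $\nu$ is a probability measure on $\Mcal$. The \emph{maximal risk} of an estimator is the supremum of $\E\|\wh f-f\|_{L^2(\nu)}^2$ over the model. The algorithm knows $\ell,\Pcal,D,C$, but not $\Mcal$, $\nu$ or the sets $S_{ij}$.

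Least squares in the spaces of Theorem~\ref{thm:library} would need about $\eps^{-2-2\alpha}$ observations. To do better, we use that each matrix $u_tv_t^\top$ has rank one and bounded factors. The \emph{max-norm} $\|W\|_{\max}$ of a matrix is the smallest $A$ such that $W_{ij}=\langle p_i,q_j\rangle$ for vectors with $\|p_i\|_2^2,\|q_j\|_2^2\le A$. It is a standard convex substitute for rank in matrix completion under arbitrary sampling \citep{srebro2005}. With each sketch we associate the convex class
\begin{equation}\label{eq:class}
\Kcal=\Bigl\{\sum_{t=1}^N\phi_t\,W_t(I_t,J_t)\colon\ \|W_t\|_{\max}\le A_t\Bigr\},
\end{equation}
where $A_t\asymp\eps^{a_t}$ is a power of two large enough for $\Kcal$ to contain the sum in \eqref{eq:bilinear}. For every sketch, we compute a least squares fit over $\Kcal$ on the first half of the data. We then return the fit with the smallest squared error on the second half. Define
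\[
\kappa=\begin{cases}\alpha&\text{if }\alpha\ge2\chi,\\[0.2em]\alpha+\alpha\bigl(1-\sqrt{\alpha/2}\bigr)^2&\text{if }\alpha<2\chi.\end{cases}
\]
Then $\kappa\le\alpha+1/8$, and $\kappa=\alpha$ whenever $\alpha\ge2$.

\begin{theorem}\label{thm:upper}
\begin{enumerate}[(i)]
\item For every $\ell,\Pcal,D$, the estimator with $\theta=1$ and $n=2\lceil\eps^{-2-\kappa}\rceil$ observations can be computed in time $\exp(O(\eps^{-\tau}\log\eps^{-1}))$. Its maximal risk is $\lesssim\eps^2\log^c(\eps^{-1})$.
\item If $\alpha<2$, the same holds for $\theta=2/\alpha$ with $\kappa$ replaced by $\alpha$ and $\tau$ replaced by $\tau_{2/\alpha}$.
\end{enumerate}
\end{theorem}

For $D\ge\max_id_i$, the minimax risk is at least of order $n^{-2/(2+\alpha)}$ (Lemma~\ref{lem:stone}). Thus (i) is minimax optimal up to logarithms if $\alpha\ge2\chi$, and (ii) is so in all remaining cases.

We give two lower bounds. A \emph{statistical query algorithm} with tolerance $\zeta$ \citep{kearns1998} does not see the sample. It adaptively chooses functions $q$ with $|q|\le1$ and receives values within $\zeta$ of $\E q(\bX,Y)$. Gradient descent on any architecture is such an algorithm if the coordinates of the sample gradients are bounded by one and those of their expectation are available up to worst-case errors $\zeta$. It then uses one query per parameter and step.

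For general algorithms we need a complexity assumption. Given a predicate $P\colon\{\pm1\}^k\to\{\pm1\}$, the generator of \citet{goldreich2000} maps a seed $\bo\in\{\pm1\}^m$ and a list of $k$-tuples $\bj$ of indices to the bits $P(\omega_{j_1},\dots,\omega_{j_k})$.

\begin{assumption}\label{ass}
For all $K>1$ and $\eta\in(0,1)$ there are $k$ and $P$ with the following property. Draw a uniform seed of length $m$ and $\lceil m^K\rceil$ independent uniform $k$-tuples with distinct entries. Then every algorithm that sees the tuples and runs in time $\exp(m^{1-\eta})$ has, for all large $m$, advantage at most $1/3$ in distinguishing the output of the generator from independent uniform bits.
\end{assumption}

This is the main assumption of \citet{daniely2021}, with polynomial time replaced by $\exp(m^{1-\eta})$. Conjectures of this strength were put forward by \citet{applebaum2016}, and they are supported by sum-of-squares lower bounds \citep{kothari2017}.

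\begin{theorem}\label{thm:lower}
Let $K>0$ and $\eta\in(0,\tau)$, and consider a large enough model in setting \textup{(G)} or \textup{(U)}.
\begin{enumerate}[(i)]
\item For all small $\eps$, the following holds. A statistical query algorithm with tolerance $\eps^K$ that achieves $\|\wh f-f\|_{L^2(\nu)}\le\eps$ with probability at least $1/2$, throughout the model and for all valid answers, needs at least $\exp(\eps^{-\tau+\eta})$ queries.
\item Under Assumption~\ref{ass}, no algorithm that uses at most $\eps^{-K}$ observations and time $\exp(\eps^{-\tau+\eta})$ has maximal risk at most $\eps^2$ for all small $\eps$.
\end{enumerate}
\end{theorem}

The proof hides the seed in level $i$, as $\eps^{-d_i/(s_is_j)}$ bumps of height $\eps^{1/s_j}$, and lets level $j$ evaluate the predicate. The reduction from distinguishing to learning follows \citet{daniely2021}. The argument for (i) is the familiar one for planted constraint satisfaction problems \citep{feldman2015}.

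To combine the two theorems, fix $\beta>0$. Let $\rho(\beta)$ be the supremum of all $\rho\ge0$ such that, for every $D$, some algorithm with $n$ observations and running time $\exp(n^\beta)$ has maximal risk $O(n^{-\rho})$. In setting (U) we require this for every $D$ and $\ell$.

\begin{corollary}\label{cor:law}
In both settings,
\[
\min\Bigl\{\frac2{2+\kappa},\frac{2\beta}\tau\Bigr\}\le\rho(\beta)\le\min\Bigl\{\frac2{2+\alpha},\frac{2\beta}\tau\Bigr\},
\]
where only the bound $\rho(\beta)\le2\beta/\tau$ uses Assumption~\ref{ass}. The two sides agree if $\alpha\ge2\chi$, and also if $\beta\le\tau/(2+\kappa)$.
\end{corollary}

\begin{proof}
For the left inequality, apply Theorem~\ref{thm:upper}(i) with $\eps\asymp\max\{n^{-1/(2+\kappa)},n^{-\beta'/\tau}\}$ and let $\beta'\uparrow\beta$. The bound $2/(2+\alpha)$ is Lemma~\ref{lem:stone}. Now suppose that some $\rho>2\beta/\tau$ is attainable in all models. Then $O(\eps^{-2/\rho})$ observations and time $\exp(O(\eps^{-2\beta/\rho}))$ give maximal risk $\eps^2$. This contradicts Theorem~\ref{thm:lower}(ii) with $K=3/\rho$ and $\eta=(\tau-2\beta/\rho)/2$.
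\end{proof}

For $\alpha\ge2\chi$, the corollary says that the best dimension-free risk with $n$ observations and time $T=\exp(n^\beta)$ is, at the level of exponents,
\[
n^{-2/(2+\alpha)}+(\log T)^{-2/\tau}.
\]
In setting (U) the condition reads $d\ge2\lceil s\rceil-2$. The rate $n^{-2s/(2s+d)}$ is then attained up to logarithms in time $\exp(n^{d/(s(2s+d))+o(1)})$. Under Assumption~\ref{ass}, no smaller power of $n$ works for all $D$ and $\ell$. For example, compositions of bivariate functions with Lipschitz gradients have rate $n^{-2/3}$ and time exponent $1/6$, while exhaustive search has time exponent $1/3$.

\section{Discussion}

Smoothness of a later level does not reduce the amount of data that an earlier level requires. Our results show that it does reduce the amount of search, and by how much. Only a coarse version of the hidden representations, described by about $\eps^{-\tau}$ bits, has to be found by non-convex means. Low dimension of the hidden sets enters this count in the same way as coordinate sparsity. If the last level is merely Lipschitz, then $\tau=\max_{i<\ell}d_i/s_i$, and exhaustive search over the inner levels already has the optimal exponent.

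The scope of the optimality statements should be kept in mind. They concern exponents that hold for all ambient dimensions, and our constants depend on $D$. For a given small $D$, local polynomial estimators run in polynomial time and attain a rate that depends on $D$. The hard functions also use coordinate sparsity in one level, so models in which every component sees all coordinates may be easier.

One case is not fully resolved. If $\alpha<2\chi$, we know the optimal time exponent for accuracy $\eps$ once $\eps^{-2-\kappa}$ observations are available. At exactly the minimax sample size, we only know that it lies between $\tau$ and $\tau_{2/\alpha}$. Closing this gap seems to require fast rates for low-rank matrix regression under arbitrary sampling. It would also be interesting to know whether gradient descent on a ReLU network, restarted about $\exp(\eps^{-\tau})$ times, can replace our convex programs.

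\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:bilinear}}\label{apx:bilinear}

Put $b_0=1$ and $b_i=\min\{1,\theta/s_i^+\}$ for $1\le i<\ell$. Since $s_i^+$ is non-decreasing in $i$ and $s_{i-1}^+\le s_i$, we have
\begin{equation}\label{eq:b}
b_0\ge b_1\ge\dots\ge b_{\ell-1}>0,\qquad b_{i-1}\ge1/s_i\quad(1\le i\le\ell).
\end{equation}
Define the coarse and fine scales
\[
k_i=\lfloor b_ih/s_i\rfloor\quad(i<\ell),\qquad k_\ell=-1,\qquad K_i=\lfloor h/s_i\rfloor\quad(i\le\ell).
\]
Then $k_i\le K_i$ and $2^{-K_is_i}\asymp\eps$, and $2^{-k_is_i}\asymp\eps^{b_i}$ for $i<\ell$.

\medskip\noindent\textbf{Step 1: Decomposition of one component.}
Fix $g=g_{ij}$ and write $s=s_i$, $S=S_{ij}$, $q=\lceil s\rceil-1$. For $k\ge0$, partition $[-2,2)^S$ into half-open dyadic cubes of side $2^{-k}$. Let $Q_k(\bz)$ be the cube containing $\bz$, let $\bz_k$ be its lower corner, and let $\bar\bz_k=2^k(\bz-\bz_k)\in[0,1)^S$. Let $p_k$ be the function that equals, on each cube, the Taylor polynomial of $g$ of degree $q$ at the lower corner. Derivatives of $p_k$ are those of this polynomial. By Taylor's theorem,
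\begin{equation}\label{eq:taylor}
|\partial^{\bg}g(\bz)-\partial^{\bg}p_k(\bz)|\lesssim2^{-k(s-|\bg|)},\qquad|\bg|\le q.
\end{equation}
Put $\Delta_0=p_0$ and $\Delta_k=p_k-p_{k-1}$. On each cube of side $2^{-k}$, $\Delta_k$ is a polynomial of degree at most $q$, and \eqref{eq:taylor} gives $|\partial^{\bg}\Delta_k(\bz_k)|\lesssim2^{-k(s-|\bg|)}$. Expanding around $\bz_k$ yields
\begin{equation}\label{eq:atom}
\frac{\partial^{\bg}\Delta_k(\bz)}{\bg!}=\sum_{|\bg'|\le q-|\bg|}\eps^{w(1-|\bg|/s)}\;\bar\bz_k^{\bg'}\;c_{k,\bg,\bg'}(Q_k(\bz)),\qquad w=\frac{ks}h,
\end{equation}
with tables $c_{k,\bg,\bg'}$ whose entries are $O(1)$. We call $w$ the \emph{weight}. For $0\le k\le K_i$ it lies in $[0,1]$.

\medskip\noindent\textbf{Step 2: Sketches.}
A sketch specifies all the sets $S_{ij}$. For each $(i,j)$ with $i<\ell$, it also specifies a list of at most $c\,2^{k_id_i}$ cubes of side $2^{-k_i}$. Each listed cube carries a polynomial of degree at most $\lceil s_i\rceil-1$, centered at its lower corner, with coefficients in $\eps\Z\cap[-C,C]$. Let $T_{ij}$ equal these polynomials on the listed cubes and zero elsewhere. A cube and its polynomial take $O(h)$ bits, and $2^{k_id_i}\le\eps^{-b_id_i/s_i}\le\eps^{-\tau_\theta}$. So the sketches can be listed in the stated time.

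A sketch defines maps $Z_0,\dots,Z_\ell$. Let $Z_0(\bx)$ be $\bx$ rounded down to $\eps\Z^D$, let
\[
Z_{ij}(\bx)=T_{ij}(\pi_{S_{ij}}Z_{i-1}(\bx))\quad(1\le i<\ell),
\]
and let $Z_\ell=0$. If an argument $\bz$ falls outside $[-2,2)^S$, we let $Q_k(\bz)$ be an extra symbol and put $\bar\bz_k=0$.

Given $(f,\Mcal)$, we choose a sketch level by level such that $E_i=G_i-Z_i$ satisfies
\begin{equation}\label{eq:E}
\sup_{\Mcal}\|E_i\|_\infty\lesssim\eps^{b_i},\qquad0\le i<\ell.
\end{equation}
This is clear for $i=0$. Suppose it holds for $i-1$, where $1\le i\le\ell$. Then $Z_{i-1}(\Mcal)\subset(-2,2)^D$ for small $\eps$. For $0\le k\le K_i$, \eqref{eq:b} gives $\eps^{b_{i-1}}\le\eps^{1/s_i}\le2^{-k}$. Thus $\pi_{S_{ij}}Z_{i-1}(\Mcal)$ lies within distance $O(2^{-k})$ of $\Mcal_{ij}$. By (M), the number of cubes of side $2^{-k}$ that it meets is
\begin{equation}\label{eq:count}
\lesssim2^{kd_i}=\eps^{-wd_i/s_i}\le\eps^{-\alpha w}.
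\end{equation}
If $i<\ell$, list these cubes for $k=k_i$ and round the coefficients of $p_{k_i}$ towards zero to $\eps\Z$. Then
\begin{equation}\label{eq:round}
Z_{ij}=p_{k_i}(\pi_{S_{ij}}Z_{i-1})+O(\eps)\quad\text{on }\Mcal.
\end{equation}
Since $g_{ij}$ is Lipschitz, \eqref{eq:taylor} gives $|E_{ij}|\lesssim\eps^{b_{i-1}}+2^{-k_is_i}+\eps\lesssim\eps^{b_i}$. This proves \eqref{eq:E}, and \eqref{eq:count} holds at all levels.

\medskip\noindent\textbf{Step 3: Expansion.}
An \emph{atom} at level $i$ is a summand of \eqref{eq:atom} with $k\le K_i$, evaluated at $\bz=\pi_{S_{ij}}Z_{i-1}(\bx)$. It is a \emph{value atom} if $\bg=0$ and a \emph{derivative atom} otherwise. A \emph{term} is a product of atoms. We show by induction that
\begin{equation}\label{eq:induction}
E_{ij}=\wt E_{ij}+O(\eps)\quad\text{on }\Mcal,
\end{equation}
where $\wt E_{ij}$ is a sum of $O(h^c)$ terms with $O(1)$ atoms each. For $i=0$ we take the empty sum.

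For the inductive step, fix $\bx\in\Mcal$ and use the notation of Step 1. Write $\bz$, $\be$ and $\wt\be$ for the $S$-coordinates of $Z_{i-1}(\bx)$, $E_{i-1}(\bx)$ and $\wt E_{i-1}(\bx)$. By \eqref{eq:b} and \eqref{eq:E}, $\|\be\|_\infty\lesssim2^{-K_i}$. Taylor's theorem and \eqref{eq:taylor} give
\[
G_{ij}(\bx)=g(\bz+\be)=\sum_{|\bg|\le q}\frac{\partial^{\bg}g(\bz)}{\bg!}\be^{\bg}+O(2^{-K_is})=\sum_{|\bg|\le q}\frac{\partial^{\bg}p_{K_i}(\bz)}{\bg!}\be^{\bg}+O(\eps).
\]
The derivatives of $p_{K_i}$ are bounded and $\be-\wt\be=O(\eps)$, so we may replace $\be$ by $\wt\be$. Now substitute $p_{K_i}=\sum_{k\le K_i}\Delta_k$ and subtract $Z_{ij}$, using \eqref{eq:round} if $i<\ell$. We obtain \eqref{eq:induction} with
\begin{equation}\label{eq:recursion}
\wt E_{ij}=\sum_{k_i<k\le K_i}\Delta_k(\bz)+\sum_{1\le|\bg|\le q}\ \sum_{k=0}^{K_i}\frac{\partial^{\bg}\Delta_k(\bz)}{\bg!}\,\wt\be^{\bg}.
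\end{equation}
Multiplying out by means of \eqref{eq:atom} gives $O(h^c)$ terms with $O(1)$ atoms each. The formal list of terms depends only on $\eps$ and the sets $S_{ij}$. Since $E_\ell=f$, we have expanded $f$.

\medskip\noindent\textbf{Step 4: Weights.}
For a given term, let $\lambda$ be the total weight of its value atoms and $\mu$ the total weight of its derivative atoms. Let $r$ be the largest ratio $|\bg|/s_i$ among its derivative atoms, and $r=0$ if there are none. By \eqref{eq:atom}, the term has the form $\eps^a\phi\,u(I)\,v(J)$. Here $\phi$ is the product of the monomials $\bar\bz_k^{\bg'}$, the index $I$ is the tuple of cubes of the value atoms, and $J$ is the tuple of cubes of the derivative atoms. The tables $u,v$ are the products of the corresponding tables in \eqref{eq:atom}. The objects $a,\phi,I,J$ are defined by the same formulas for every sketch, and they have the stated complexity. Multiplying the bounds \eqref{eq:count} and adding the exponents in \eqref{eq:atom} gives
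\[
|I(\Mcal)|\lesssim\eps^{-\alpha\lambda},\qquad|J(\Mcal)|\lesssim\eps^{-\alpha\mu},\qquad a\ge\lambda+\mu(1-r).
\]

We claim that, for $1\le i<\ell$, every term of $\wt E_{ij}$ has
\begin{equation}\label{eq:lambda}
\lambda\ge\theta/s_i^+.
\end{equation}
A term from the first sum in \eqref{eq:recursion} has weight $b_i<w\le1$. This forces $b_i=\theta/s_i^+$, so \eqref{eq:lambda} holds. The second sum is empty for $i=1$. For $i\ge2$, each of its terms contains a term of level $i-1$, so $\lambda\ge\theta/s_{i-1}^+\ge\theta/s_i^+$ by induction.

A derivative atom of order $|\bg|$ at level $i$ arises only for $i\ge2$, and it is multiplied by $|\bg|$ terms of level $i-1$. By \eqref{eq:lambda}, every term containing it has $\lambda\ge|\bg|\theta/s_{i-1}^+\ge\theta|\bg|/s_i$. Hence $r\le\lambda/\theta$. Moreover, $1\le|\bg|\le\lceil s_i\rceil-1$ implies
\[
\chi\ge\frac{|\bg|}{s_i}\ge\frac1{s_i}\ge1-\frac{\lceil s_i\rceil-1}{s_i}\ge1-\chi.
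\]
This proves \eqref{eq:r}.

Finally, discard all terms with $a\ge1$. This costs $O(\eps h^c)$. The remaining terms have $\lambda\le a<1$. Since $r\le\lambda$, they also satisfy $\lambda+\mu(1-\lambda)\le a<1$, so that $\mu<1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\kappa'=\kappa$ in case (i) and $\kappa'=\alpha$ in case (ii). Each half of the sample has size $n'\ge\eps^{-2-\kappa'}$.

\medskip\noindent\textbf{Step 1: Running time.}
The constraint $\|W\|_{\max}\le A$ says that $W$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $A$. Least squares over \eqref{eq:class} is therefore the minimization of a convex quadratic function over a bounded semidefinite set of dimension $\eps^{-O(1)}$ with an explicit interior ball. The ellipsoid method finds a feasible point whose mean squared residual is within $\eps^2$ of the minimum in time $\eps^{-O(1)}$ \citep{gls1988}. Running through all sketches takes time $\exp(O(\eps^{-\tau_\theta}h))$.

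The entries of a matrix are bounded by its max-norm. Hence all functions in all classes \eqref{eq:class} are bounded by some $B\lesssim h^c$. They depend on $\bx$ only through $Z_0(\bx)$. We round the responses to multiples of $\eps^2$, which changes differences of mean squared residuals by $O(B\eps^2)$. So both stages of the estimator are least squares fits up to a tolerance $\zeta\lesssim B\eps^2$. If some response exceeds $1/\eps$ in absolute value, we return zero. This event has probability $o(\eps^2)$, so it does not affect the risk bound.

\medskip\noindent\textbf{Step 2: The fit for the correct sketch.}
Let $\Kcal$ belong to the sketch in \eqref{eq:bilinear}. It contains a function within $O(\eps h^c)$ of $f$ on $\Mcal$, because $\|uv^\top\|_{\max}\le\|u\|_\infty\|v\|_\infty$. Call the index $t$ \emph{linear} if $\alpha(\lambda_t+\mu_t)\le\kappa'$. On $\Mcal$, the summands with linear indices lie in a linear space of dimension $p\lesssim h^c\eps^{-\kappa'}$. By Lemma~\ref{lem:exponents}, every other index satisfies
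\begin{equation}\label{eq:nonlinear}
\alpha\max\{\lambda_t,\mu_t\}+2(1-a_t)\le\kappa'.
\end{equation}
Fix such an index and condition on the design. Only the rows $I_t(\Mcal)$ and columns $J_t(\Mcal)$ of $W_t$ are evaluated. Lemma~\ref{lem:grothendieck} gives
\[
\sup_{\|W\|_{\max}\le A_t}\frac1{n'}\sum_{i=1}^{n'}\xi_i\phi_t(\bX_i)W(I_t(\bX_i),J_t(\bX_i))\le2A_t\max_{u,v}\frac1{n'}\sum_{i=1}^{n'}\xi_i\phi_t(\bX_i)u(I_t(\bX_i))v(J_t(\bX_i)),
\]
where $u,v$ range over the sign vectors on $I_t(\Mcal)$ and $J_t(\Mcal)$. The last maximum is over $2^{|I_t(\Mcal)|+|J_t(\Mcal)|}$ centered Gaussian variables of variance at most $1/n'$. By \eqref{eq:sizes} and \eqref{eq:nonlinear}, the expectation of the right-hand side is
\[
\lesssim\eps^{a_t}\bigl(\eps^{-\alpha\max\{\lambda_t,\mu_t\}}\eps^{2+\kappa'}\bigr)^{1/2}\le\eps^2.
\]
There are $O(h^c)$ indices, and $p/n'\lesssim h^c\eps^2$. By Lemma~\ref{lem:ls}(a), the fit over $\Kcal$ has risk $\lesssim\eps^2h^c$.

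\medskip\noindent\textbf{Step 3: Selection.}
Condition on the first half of the data. The candidates form a finite class bounded by $B$. The logarithm of its size is $\lesssim\eps^{-\tau_\theta}h\le\eps^{-\kappa'}h\le n'\eps^2h$. By Lemma~\ref{lem:ls}(b), the conditional risk of the selected candidate is at most four times the squared error of the fit from Step 2, plus $O(\eps^2h^c)$. Taking expectations completes the proof. \qed

\subsection{A family of hard functions}

All lower bounds use the following construction. For $\bo\in\{\pm1\}^{k\times m}$ and $\bj\in[m]^k$, write $\bo_{\bj}=(\omega_{1,j_1},\dots,\omega_{k,j_k})$.

\begin{lemma}\label{lem:hard}
Fix $k\ge2$ and $P\colon\{\pm1\}^k\to\{\pm1\}$. In setting \textup{(G)}, let $i<\ell$ attain the maximum defining $\tau$ and put $d=d_i$. In setting \textup{(U)}, suppose $\ell\ge k+2$. In both settings, suppose $D\ge kd$. For every large integer $R$ and $m=R^d$, there are an amplitude $A\asymp m^{-1/\tau}$, an admissible design $\nu$ on a set $\Mcal$, maps $\bj\colon\Mcal\to[m]^k$ and $\Phi\colon\Mcal\to[0,1]$, and an event $\Ecal\subseteq\Mcal$ such that:
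\begin{enumerate}[(i)]
\item For every $\bo$, the function $f_{\bo}(\bx)=A\,\Phi(\bx)\,P(\bo_{\bj(\bx)})$ on $\Mcal$ belongs to the model.
\item We have $\Phi=1$ on $\Ecal$ and $\nu(\Ecal)\ge2^{-kd}$. The index $\bj(\bX)$ is uniform on $[m]^k$ under $\nu$ and under $\nu_\Ecal=\nu(\cdot\mid\Ecal)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the first $kd$ coordinates into blocks $\bx_1,\dots,\bx_k\in[0,1]^d$. Partition $[0,1]^d$ into $m$ cells of side $1/R$ with centers $\bm c_1,\dots,\bm c_m$, and let $j_l(\bx)$ be the cell containing $\bx_l$. Let $\Ecal$ be the event that every block is within $\|\cdot\|_\infty$-distance $1/(4R)$ of the center of its cell. Choose smooth $\psi,\wt\psi\colon\R^d\to[0,1]$ as follows. The function $\psi$ equals one on $[-1/4,1/4]^d$ and is supported in $(-1/3,1/3)^d$. The function $\wt\psi$ equals one on $[-1/3,1/3]^d$ and is supported in $(-1/2,1/2)^d$. Define
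\[
y_l(\bx_l)=\delta\sum_{j=1}^m\omega_{l,j}\,\wt\psi(R(\bx_l-\bm c_j)),\qquad y_l'(\bx_l)=\delta\sum_{j=1}^m\psi(R(\bx_l-\bm c_j)).
\]
We use the following fact. If the derivatives of order $p$ of a function are $O(aL^p)$ for all $p\le\lceil s\rceil$, where $L\ge1$, then its $s$-H\"older norm is $O(aL^s)$. Put $(s,s')=(s_i,s_i^+)$ in setting (G) and $s'=s$ in setting (U). Take $\delta\asymp R^{-s}$ and $A\asymp\delta^{s'}$ to be powers of two, with sufficiently small implied constants. Then $y_l,y_l'$ have $s$-H\"older norm at most one. For the fixed smooth compactly supported functions $H$ below, $AH(\cdot/\delta)$ has $s'$-H\"older norm at most one. Moreover, $A\asymp R^{-ss'}=m^{-1/\tau}$.

\emph{Setting (G).} Let $\Mcal=\Ecal$, with all further coordinates equal to zero. Let $\nu$ be uniform on $\Mcal$ and $\Phi=1$. Level $i$ computes $y_1,\dots,y_k$. A level $i'>i$ with $s_{i'}=s_i^+$ computes $AH(y_1/\delta,\dots,y_k/\delta)$, where $H=P$ on $\{\pm1\}^k$. All other components copy a coordinate or vanish. Components of one variable satisfy (M) because $d_u\ge1$ at every level $u$, and the functions $y_l$ satisfy it because they have $d_i$ variables. The component at level $i'$ acts on a subset of $\{\pm\delta\}^k$. Its covering number is one for $\rho\ge\delta$, and at most $2^k\le\rho^{-1}$ for $\rho<\delta$ once $R$ is large. So (M) holds there too.

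\emph{Setting (U).} The first level computes all $y_l$ and $y_l'$, which is possible since $D\ge2k$. The next $k$ levels carry out the recursions $z\mapsto(z+y_l)/2$ and $z'\mapsto(z'+y_l')/2$ for $l=1,\dots,k$, starting from zero and copying the values still needed. They produce
\[
z=\sum_{l=1}^k2^{l-k-1}y_l,\qquad z'=\sum_{l=1}^k2^{l-k-1}y_l'.
\]
The next level computes $AH(z/\delta,z'/\delta)$ with $H(u,u')=H_1(u)H_2(u')$, and any remaining levels copy the result. We choose $H_1$ such that $H_1(\sum_l2^{l-k-1}e_l)=P(\be)$ for all $\be\in\{\pm1\}^k$, which is possible because these sums are distinct. The function $H_2$ takes values in $[0,1]$, vanishes on $(-\infty,1-2^{1-k}]$, and equals one at $1-2^{-k}$. Put $\Phi=H_2(z'/\delta)$, which does not depend on $\bo$ and equals one on $\Ecal$. If $\Phi(\bx)\ne0$, then all $y_l'$ are positive. In that case $y_l=\delta\omega_{l,j_l(\bx)}$ for all $l$, which proves (i).

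Statement (ii) is immediate in both settings.
\end{proof}

Write $F_{\bo}(\bx)=P(\bo_{\bj(\bx)})$. If $A\ge10\cdot2^{kd/2}\eps$, then (ii) gives, for every function $\wh f$,
\begin{equation}\label{eq:restrict}
\|\wh f/A-F_{\bo}\|_{L^2(\nu_\Ecal)}\le\frac{\|\wh f-f_{\bo}\|_{L^2(\nu)}}{10\,\eps}.
\end{equation}
For given $\eps$, we take the largest $R$ for which $A\ge10\cdot2^{kd/2}\eps$. Then $A\asymp\eps$ and $m\asymp\eps^{-\tau}$.

\subsection{Proof of Proposition~\ref{prop:library-lower}}

Apply Lemma~\ref{lem:hard} with the product predicate $P(\be)=e_1\cdots e_k$ and $k>K/\eta$. Let $\bo$ be uniform. Fix $V\in\Lcal$, and let $v_1,\dots,v_p$ be an orthonormal basis of its image in $L^2(\nu_\Ecal)$, so that $p\le\eps^{-K}$. Suppose $f_{\bo}$ is within $\eps$ of $V$. By \eqref{eq:restrict}, the unit vector $F_{\bo}$ is then within $1/10$ of this image. Hence $|\langle v_i,F_{\bo}\rangle|\ge(\eps^K/2)^{1/2}$ for some $i$. We may assume $\eta<\tau$. By Lemma~\ref{lem:correlation}, this event has probability at most
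\[
\eps^{-K}\exp\bigl(-e^{-2}m(\eps^K/2)^{1/k}\bigr)\le\exp(-\eps^{-\tau+\eta})
\]
for small $\eps$. Every $f_{\bo}$ is within $\eps$ of some $V\in\Lcal$, so the claim follows from a union bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{enumerate}[(i)]
\item Use Lemma~\ref{lem:hard} with the product predicate and $k>2K/\eta$, and let $\bo$ be uniform. For a query $q$, put $q_\pm(\bx)=\E q(\bx,\pm A\Phi(\bx)+\sigma\xi)$. Under the target $f_{\bo}$,
\[
\E q(\bX,Y)=\int\frac{q_++q_-}2\,d\nu+\Bigl\langle\frac{q_+-q_-}2,F_{\bo}\Bigr\rangle_{L^2(\nu)}.
\]
The oracle answers with the first term whenever this is valid, and with the exact value otherwise. By Lemma~\ref{lem:correlation}, for a fixed query the first term is invalid with probability at most $\pi_0=\exp(-e^{-2}m\eps^{2K/k})$.

Fix the internal randomness of an algorithm with at most $L$ queries, and run it with the first term as the answer to every query. The resulting queries and output $\wh f$ do not depend on $\bo$. The actual run differs from this one with probability at most $L\pi_0$. If $\|\wh f-f_{\bo}\|_{L^2(\nu)}\le\eps$, then by \eqref{eq:restrict} the normalization of $\wh f$ in $L^2(\nu_\Ecal)$ has inner product at least $1/2\ge\eps^K$ with $F_{\bo}$. This has probability at most $\pi_0$. The success probability, averaged over $\bo$ and the internal randomness, is thus at most $(L+1)\pi_0$. Hence $L\ge1/(2\pi_0)-1\ge\exp(\eps^{-\tau+\eta})$ for small $\eps$.

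\item Take $k$ and $P$ from Assumption~\ref{ass} with the parameters $K'=K/\tau+2$ and $\eta'=\eta/(2\tau)$, and apply Lemma~\ref{lem:hard}. Suppose an algorithm as in the statement exists. We construct a distinguisher for seed length $km$, where $m=R^d$ and $R$ is large. Let $\eps$ be the largest power of two with $10\cdot2^{kd/2}\eps\le A$, and let $n\le\eps^{-K}\lesssim m^{K/\tau}$ be the sample size of the algorithm.

Split the seed positions into $k$ blocks of length $m$. Keep only those tuples whose $l$-th entry lies in the $l$-th block for every $l$. Each tuple is kept with probability at least $k^{-k}$, so at least $n+1$ are kept with probability tending to one. If fewer are kept, reject. Otherwise we have independent uniform $\bj^{(1)},\dots,\bj^{(n+1)}\in[m]^k$ with bits $y_1,\dots,y_{n+1}$. For $i\le n$, draw $\bX_i$ from $\nu$ conditioned on $\bj(\bX_i)=\bj^{(i)}$, and put
\[
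Y_i=A\,\Phi(\bX_i)\,y_i+\sigma\xi_i.
\]
Run the algorithm on these data, stopping it at its time limit. Draw $\bX_{n+1}$ from $\nu_\Ecal$ conditioned on $\bj(\bX_{n+1})=\bj^{(n+1)}$. Accept if the sign of $\wh f(\bX_{n+1})$ equals $y_{n+1}$, where zero counts as positive.

If the bits are uniform, then $y_{n+1}$ is independent of everything else, and we accept with probability at most $1/2$. If they come from the generator, then conditionally on the seed $\bo$ the data are a sample from the regression model with target $f_{\bo}$. A wrong sign implies $|\wh f/A-F_{\bo}|\ge1$ at $\bX_{n+1}$. By \eqref{eq:restrict} and the risk bound, we accept with probability at least $0.99-o(1)$.

The algorithm reads no more digits than its time limit $T=\exp(\eps^{-\tau+\eta})$. Choosing computable cutoff functions in Lemma~\ref{lem:hard}, we can simulate these digits up to total variation distance $o(1)$ in time polynomial in $T$ and $m$. The total time is $\exp(O(m^{1-\eta/\tau}))\le\exp((km)^{1-\eta'})$. The advantage exceeds $1/3$ for infinitely many seed lengths, which contradicts Assumption~\ref{ass}. \qed
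\end{enumerate}

\section{Auxiliary results}

\subsection{The exponents of a term}

\begin{lemma}\label{lem:exponents}
Let $\lambda,\mu,r\in[0,1)$ and $a\ge\lambda+\mu(1-r)$ satisfy \eqref{eq:r}, and put
\[
M=\min\bigl\{\alpha(\lambda+\mu),\ \alpha\max\{\lambda,\mu\}+2(1-a)\bigr\}.
\]
If $\theta=1$, then $M\le\kappa$. If $\alpha<2$ and $\theta=2/\alpha$, then $M\le\alpha$.
\end{lemma}

\begin{proof}
Both claims are clear if $\lambda+\mu\le1$. Suppose $\lambda+\mu>1$. Then $\mu>0$, so $1-\chi\le r\le\min\{\chi,\lambda/\theta\}$. Put $u=1-\max\{\lambda,\mu\}$ and $v=1-\min\{\lambda,\mu\}$. The second entry of the minimum is at most $\alpha$ as soon as $2(1-a)\le\alpha u$.

\emph{Case $\theta=1$ and $\alpha\ge2\chi$.} If $\lambda\ge\mu$, then $\mu>1-\lambda=u$ gives
\[
1-a\le u-\mu(1-r)\le ru\le\chi u.
\]
If $\mu>\lambda$, then $\lambda\ge r$ gives $1-a\le(1-r)(1-\mu)\le\chi u$. In both cases $2(1-a)\le\alpha u$.

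\emph{Case $\theta=1$ and $\alpha<2\chi$.} Put $y=\sqrt{\alpha/2}<1$, so that $\kappa=\alpha+2y^2(1-y)^2$. Since $r\le\lambda$, we have $1-a\le(1-\lambda)(1-\mu)=uv$. Thus the second entry is at most $\alpha+2u(v-y^2)$. If this exceeds $\kappa$, then $u(v-y^2)>y^2(1-y)^2$. The inequality of arithmetic and geometric means gives $u+v-y^2>2y(1-y)$. The first entry is then
\[
\alpha(2-u-v)<\alpha\bigl(1+(1-y)^2\bigr)=\kappa.
\]

\emph{Case $\theta=2/\alpha$.} Here $r\le\alpha\lambda/2$ and $\alpha<2$, so
\[
2(1-a)\le\alpha\lambda\mu-2(\lambda+\mu-1)\le\alpha(\lambda\mu-\lambda-\mu+1)=\alpha uv\le\alpha u.\qedhere
\]
\end{proof}

\subsection{Least squares}

The next lemma is a version of the offset argument of \citet{liang2015}. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\|\cdot\|$ for the norm of $L^2(\nu)$.

\begin{lemma}\label{lem:ls}
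Let $|f|\le1$ on $\Mcal$, and let $\Kcal$ be a class of functions of the form \eqref{eq:class} or a finite class, bounded by $B\ge1$. Let $\wh f\in\Kcal$ minimize the mean squared residual on $n$ observations up to $\zeta$. Then
\[
\E\|\wh f-f\|^2\le4\inf_{g\in\Kcal}\|g-f\|^2+4\zeta+2\Omega(4\sigma)+\Omega(16B),
\]
where $\Omega(b)=\E\sup_{g\in\Kcal}\{b\langle\xi,g-f\rangle_n-\|g-f\|_n^2\}$. Moreover:
\begin{enumerate}[(a)]
\item If $\Kcal\subseteq U+V$ on $\Mcal$ for a linear space $U$ of dimension $p$, then $\Omega(b)\le b^2p/(4n)+b\,\E\sup_{v\in V}\langle\xi,v\rangle_n$.
\item If $\Kcal$ is finite, then $\Omega(b)\le b^2\log|\Kcal|/(2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\wh\Delta=\wh f-f$, and let $\Delta$ range over $\Kcal-f$. For fixed $\Delta$, near-optimality gives $\|\wh\Delta\|_n^2\le\|\Delta\|_n^2+2\sigma\langle\xi,\wh\Delta-\Delta\rangle_n+\zeta$. Doubling, subtracting $\|\wh\Delta\|_n^2$ and taking expectations yields
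\[
\E\|\wh\Delta\|_n^2\le2\|\Delta\|^2+2\zeta+\Omega(4\sigma).
\]
It remains to show that $\E\sup_\Delta\{\|\Delta\|^2-2\|\Delta\|_n^2\}\le\Omega(16B)$. Use the identity $y-2x=\frac32(y-x)-\frac12(y+x)$ and symmetrize with an independent copy of the design. With independent signs $\varsigma_i$, the expectation is at most
\[
\E\sup_\Delta\frac1n\sum_{i=1}^n\bigl\{3\varsigma_i\Delta(\bX_i)^2-\Delta(\bX_i)^2\bigr\}\le\E\sup_\Delta\bigl\{12B\langle\varsigma,\Delta\rangle_n-\|\Delta\|_n^2\bigr\}.
\]
Here we used $|\Delta|\le2B$ and Lemma~\ref{lem:contraction}. Write $\xi_i=\varsigma_i|\xi_i|$ and apply Jensen's inequality to the $|\xi_i|$. This bounds the last expression by $\Omega(12B\sqrt{\pi/2})$. The function $\Omega$ is even and convex, hence non-decreasing on $[0,\infty)$, which gives the first claim.

For (a), condition on the design and let $\Pi$ project $\R^n$ onto the evaluations of $U$. For $\Delta=u+v-f$,
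\[
b\langle\xi,\Delta\rangle_n-\|\Delta\|_n^2\le\tfrac{b^2}4\|\Pi\xi\|_n^2+b\langle\xi-\Pi\xi,v-f\rangle_n.
\]
The first term has mean at most $b^2p/(4n)$, and the term involving $f$ has mean zero. Since $\Pi\xi$ is centered and independent of $\xi-\Pi\xi$, Jensen's inequality gives $\E\sup_v\langle\xi-\Pi\xi,v\rangle_n\le\E\sup_v\langle\xi,v\rangle_n$.

For (b), note that $\E\exp\{(2n/b^2)(b\langle\xi,\Delta\rangle_n-\|\Delta\|_n^2)\}=1$ for each $\Delta$. Sum over $\Delta$ and apply Jensen's inequality.
\end{proof}

\subsection{Correlation with a random product}

\begin{lemma}\label{lem:correlation}
Let $\bj(\bX)$ be uniform on $[m]^k$ under a probability measure $\nu'$, let $\bo$ be uniform on $\{\pm1\}^{k\times m}$, and put $F_{\bo}=\prod_l\omega_{l,j_l}$. If $\|v\|_{L^2(\nu')}\le1$ and $p=e^{-2}m\,t^{2/k}\ge2$, then
\[
\P\bigl(|\langle v,F_{\bo}\rangle_{L^2(\nu')}|\ge t\bigr)\le e^{-p}.
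\]
\end{lemma}

\begin{proof}
Let $\bar v(\bj)$ be the conditional mean of $v$ given $\bj$. Then $\langle v,F_{\bo}\rangle=m^{-k}\sum_{\bj}\bar v(\bj)\prod_l\omega_{l,j_l}$ is a polynomial of degree $k$ in $\bo$. Its second moment is $m^{-2k}\sum_{\bj}\bar v(\bj)^2\le m^{-k}$. By Lemma~\ref{lem:hyper} and Markov's inequality, the probability is at most $((p/m)^{k/2}/t)^p=e^{-kp}$.
\end{proof}

\section{Useful results from other papers}

\begin{lemma}[Grothendieck's inequality; see \citealp{pisier2012}]\label{lem:grothendieck}
For every real matrix $M$,
\[
\sup_{\|W\|_{\max}\le1}\sum_{i,j}M_{ij}W_{ij}\le2\max_{u_i,v_j\in\{\pm1\}}\sum_{i,j}M_{ij}u_iv_j.
\]
\end{lemma}

\begin{lemma}[Contraction; \citealp{meir2003}]\label{lem:contraction}
Let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs, and let $g,\phi_i,\psi_i$ be bounded real functions on a set $T$. If $|\phi_i(t)-\phi_i(t')|\le|\psi_i(t)-\psi_i(t')|$ for all $i,t,t'$, then
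\[
\E\sup_{t\in T}\Bigl\{g(t)+\sum_i\varsigma_i\phi_i(t)\Bigr\}\le\E\sup_{t\in T}\Bigl\{g(t)+\sum_i\varsigma_i\psi_i(t)\Bigr\}.
\]
\end{lemma}

\begin{lemma}[Hypercontractivity; \citealp{odonnell2014}, Theorem 9.21]\label{lem:hyper}
Let $Q$ be a polynomial of degree at most $k$ in independent uniform signs, and let $p\ge2$. Then $(\E|Q|^p)^{1/p}\le(p-1)^{k/2}(\E Q^2)^{1/2}$.
\end{lemma}

\begin{lemma}[\citealp{stone1982}]\label{lem:stone}
For uniform design on $[0,1]^d$ and Gaussian noise, the minimax squared $L^2$-risk over $\Hcal_s([-2,2]^d,1)$ is $\gtrsim n^{-2s/(2s+d)}$. Consequently, if $D\ge\max_id_i$, the minimax risk in settings \textup{(G)} and \textup{(U)} is $\gtrsim n^{-2/(2+\alpha)}$.
\end{lemma}

The second statement follows by placing such a function at a level that attains $\alpha$ and letting all other levels copy coordinates.

\end{document}
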